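# Attached Flows and Pareto Optimal Planar Blades in the Inviscid Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a symmetric planar blade in a straight shroud with frictionless walls. The state is a symmetric steady Navier–Stokes flow with no slip on the blade. We bound the length of the blades and the speed of their potential flow, but impose no uniform smoothness, so the blades may become rough as the viscosity $\nu$ tends to zero. A flow is called attached if it nowhere runs against the potential flow.

We prove that every sequence of blades with attached flows and $\nu\to0$ has a subsequence along which the blades converge, the flows approach the potential flows, the boundary layers converge to a solution of Prandtl's equation on the limit blade, and the losses divided by $\sqrt\nu$ converge. The limit problem has a maximal Pareto front for the loss and any lower semicontinuous structural objective, and this front asymptotically dominates all attached designs. Uniformly over our class, an attached flow past a blade with chord $\ell$ and cross section $2A$ loses at least $\sqrt\nu\,(0.479\sqrt{\ell+5A}-o(1))$ on each side. We do not prove that attached Navier–Stokes flows exist for small $\nu$.

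## 1. Introduction

A blade has to be thick enough to carry its loads and slender enough to keep friction small. Friction is often estimated by computing the potential flow and adding a boundary layer. Gottschalk and Reese [9] build a theory of multi criteria shape optimization on this approximation. Their loss is a surface integral of Blasius type, and they obtain a maximal Pareto front among shapes with uniformly bounded Hölder norms.

Two assumptions underlie that theory. The approximation is taken to be valid as long as the flow does not separate, and compactness comes from a smoothness bound that the physics does not supply. For symmetric planar blades with bounded potential speed, we prove a form of the first assumption and show that it makes the second unnecessary.

The steady Prandtl equation is treated in [19], and its separation singularity in [2]. It was justified from the Navier–Stokes equations by Guo and Nguyen [12] for a moving wall. Walls at rest were treated by Gérard-Varet and Maekawa [7], Guo and Iyer [11], Gao and Zhang [6], and Iyer and Masmoudi [15]; see also [13]. These works construct particular solutions near a prescribed expansion on a fixed smooth wall. Restrictions on general inviscid limits are studied in [10]. Airfoil optimization with approximate boundary layer formulas is described in [4].

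An optimization problem needs a statement about all admissible shapes and all their flows. The optimizer may change the shape with $\nu$ and use structure on the scale of the layer or below. Theorem 3.3 is such a statement. It assumes a sign condition on the velocity, but no bound on velocity, pressure or dissipation, no convergence of the outer flow, and no inflow profile. Theorem 3.4 gives the Pareto front of the limit problem, and Theorem 3.5 gives an explicit trade-off between loss and cross section.

Several tools are borrowed. We use Amick's function $H-\omega\psi$ [1], Delort's compactness theorem and symmetrization [3, 5], and Moser's logarithmic estimate [18]. The central role of the Bernoulli function follows [1, 16]. The alignment of streamlines in Lemma 5.5 is related to the rigidity of Euler flows in [14]. Inequality (6.2) is a rigorous one-sided form of the quadrature rules of Thwaites and Truckenbrodt; see [20].

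Section 2 describes the flow system, and Section 3 states the optimization problem and the results. Section 4 derives bounds that are uniform in shape and viscosity. Section 5 passes to the limit, and Section 6 treats Pareto optimality. Section 7 lists what remains open. Quoted results are collected in the Appendix.

## 2. A Viscous Flow System

The density, the inflow speed and the half width of the shroud equal one. By symmetry we work in the upper half $\Pi=\mathbb R\times(0,1)$ of the shroud, with points $Z=X_1+iX_2$.

### 2.1. Blades and Potential Flow

A *blade* is a compact set $\Omega$ bounded by a Jordan arc between two points $a_-<a_+$ of the axis and by the mirror image of this arc. The arc is either the segment $[a_-,a_+]$ or lies in $\Pi$ apart from its end points. Away from the end points it is of class $C^{2,\lambda}$ for some $\lambda\in(0,1)$. We put $\ell=a_+-a_-$ and $A=|\Omega\cap\Pi|$.

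The complex potential $w=x+iy$ maps $\Pi\setminus\Omega$ conformally onto $S=\mathbb R\times(0,1)$, preserves the two ends, and has $w(a_-)=0$. The contour is mapped to an interval $[0,L]$. The potential flow is $v=\nabla_Z\,x$. We write
$$z=w^{-1},\qquad F=1/z',\qquad Q=|F|=|v|\circ z,\qquad S_I=I\times(0,1).$$

**Definition 2.1 (Admissible blades).** Fix $M\ge1$ and $\Lambda>0$. The class $\mathcal O$ consists of all blades contained in $\{|X_1|\le\Lambda\}$ with $|v|\le M$.

Below, $I$ is a compact interval. Constants $C,c>0$ may depend on $M$, $\Lambda$ and the intervals, levels and cutoffs in use, but not on the blade or the viscosity.

The function $F$ reflects holomorphically across $\partial S\setminus[0,L]$ and tends to $1$ exponentially at both ends. Since $y\le X_2$ by the maximum principle,
$$F\ge1\ \text{ on }\{y=1\},\qquad 0<F\le1\ \text{ on }\mathbb R\setminus[0,L].\tag{2.1}$$
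Harnack's inequality for $\log(M/Q)$ gives $Q\ge c$ for $y\ge1/4$. For $|X_1|\ge\Lambda$, the mean of $x$ over a cross section grows with slope one, and its oscillation there is at most $M$. Together with $|v|\le M$ on the shroud wall, this gives
$$L\le C,\qquad \int_{S_I}|z'|^2\le C.\tag{2.2}$$
Integrals without differentials are taken with respect to $dx\,dy$.

### 2.2. Navier–Stokes Equations

A *flow* past $\Omega$ is a weak solution of
$$(u\cdot\nabla)u-\nu\Delta u+\nabla p=0,\qquad \nabla\cdot u=0\qquad\text{in }\Pi\setminus\Omega,$$
with $u-e_1\in H^1(\Pi)$, $u=0$ on $\Omega$, and $u_2=\partial_2u_1=0$ on the rest of the boundary. By elliptic regularity, flows are analytic in the interior and classical up to the boundary, except at $a_\pm$. Moreover $u-e_1$ and its derivatives tend to zero at both ends.

Let $\omega=\partial_2u_1-\partial_1u_2$ and $H=p+|u|^2/2$. The total dissipation is $\nu\int\omega^2\,dX$. As efficiency objective we take its part upstream of the trailing edge,
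$$J_E^\nu(\Omega,u)=\nu\int_{\{x<L\}}\omega^2\,dX.$$

**Definition 2.2 (Attached flow).** A flow is *attached* if $u\cdot v\ge0$ in $\Pi\setminus\Omega$.

Write $u=(\partial_2\psi,-\partial_1\psi)$ and regard all quantities as functions on $S$. With $\mathcal L=\psi_y\partial_x-\psi_x\partial_y-\nu\Delta$, the equations become
$$\Delta\psi=\varrho:=\omega/Q^2,\qquad \nabla H=\omega\nabla\psi+\nu(\omega_y,-\omega_x).\tag{2.3}$$
They imply
$$\mathcal L\omega=0,\qquad \mathcal L\psi=-\nu\varrho,\qquad \mathcal LH=-\nu\omega\varrho.$$
We have $\psi(x,0)=0$ and $\psi(x,1)=1$. Further, $\psi_y=0$ on $(0,L)$, and $\omega=0$ on $\partial S\setminus[0,L]$. The flow is attached if and only if $\psi_y\ge0$. As a complex number, the physical velocity is
$$u=\bar F\,D\psi,\qquad D=\partial_y-i\partial_x.$$

Put
$$\varepsilon=\sqrt\nu,\qquad \Psi=\psi/\varepsilon,\qquad W=\varepsilon\omega.$$
For an attached flow, $\psi$ is strictly increasing in $y$ by analyticity. The *von Mises variables* $(x,\Psi)$ therefore define a homeomorphism of $S$ onto $\mathbb R\times(0,1/\varepsilon)$, and $\psi_y\,dx\,dy=\varepsilon\,dx\,d\Psi$.

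## 3. A Multi Criteria Problem in the Inviscid Limit

**Definition 3.1 (Limit blades).** We identify a blade with its pair $(z,L)$. Convergence means $z_n\to z$ locally uniformly in $S$ and $L_n\to L$. The closure of $\mathcal O$ is denoted by $\overline{\mathcal O}$.

By (2.1), (2.2) and Montel's theorem, $\overline{\mathcal O}$ is compact. For a limit blade, $z$ is univalent and $0<|F|\le M$. Hence $F$ has nonzero boundary values $F(x)$ almost everywhere. We call $U(x)=|F(x)|$ the *wall speed*.

**Definition 3.2 (Attached boundary layers).** The graph $\mathcal G$ consists of the triples $(z,L,h)$ with $(z,L)\in\overline{\mathcal O}$ and $h:[0,L]\times(0,\infty)\to[0,\infty)$ continuous, such that the following hold.

1. $h(0,\cdot)=0$, $h$ is nonincreasing in $\Psi$, and $h(x,0+)=U(x)^2/2$ for almost every $x$.
2. The speed $q=\sqrt{U^2-2h}$ has a positive essential lower bound on compact subsets of $(0,L]\times(0,\infty)$, and $z'$ is bounded near each point of $(0,L)$.
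3. $h_x,h_{\Psi\Psi}\in L^2_{\rm loc}$, and almost everywhere
$$h_x=\frac qU\,h_{\Psi\Psi}.\tag{3.1}$$

We put $E(x)=\int_0^\infty h(x,\Psi)\,d\Psi$ and define the loss by $J_E=E(L)$. On $\mathcal G$ we use convergence of the blades together with locally uniform convergence of $h$, extended constantly in $x$ beyond $L$.

With arc length $ds=dx/U$, equation (3.1) reads $(q^2)_s=(U^2)_s+q\,(q^2)_{\Psi\Psi}$. This is Prandtl's equation in von Mises form.

**Theorem 3.3 (Compactness in the inviscid limit).** *Let $\Omega_n\in\mathcal O$, and let $u_n$ be attached flows past $\Omega_n$ with viscosities $\nu_n\to0$. Then there is $(z,L,h)\in\mathcal G$ such that, along a subsequence:*

1. *$\Omega_n\to(z,L)$.*
2. *$\int_{\{x\in I\}}|u_n-v_n|^2\,dX\to0$ for every $I$.*
3. *As functions of $(x,\Psi)$, the velocities $u_n$ converge to $q\bar F/U$ in measure on compact subsets of $(0,L)\times(0,\infty)$.*
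4. *$\nu_n^{-1/2}J_E^{\nu_n}(\Omega_n,u_n)\to J_E(z,L,h)$.*

As structural objective we admit any lower semicontinuous $J_R:\overline{\mathcal O}\to\mathbb R$. An example is a continuous decreasing function of the area $|([-\Lambda,\Lambda]\times(0,1))\setminus z(S)|$. This area is upper semicontinuous, because compact subsets of $z(S)$ eventually lie in $z_n(S)$.

**Theorem 3.4 (Pareto front).** *The graph $\mathcal G$ is nonempty and compact, and $J_E$ is continuous on it. Hence $(J_E,J_R)$ has Pareto optimal points in $\mathcal G$, and the Pareto front is maximal: it equals the front of the closure of the set of objective vectors.*

*Every limit point as $\nu\to0$ of the vectors $(\nu^{-1/2}J_E^\nu,J_R)$ of attached flows past blades in $\mathcal O$ is componentwise greater than or equal to a point of this front.*

**Theorem 3.5 (Loss against cross section).** *Let $C_*=\int_0^1\sqrt{t(1-t^2)}\,dt=0.479\ldots$. For every $\eta>0$ there is $\nu_0(M,\Lambda,\eta)>0$ such that every attached flow with $\nu<\nu_0$ past any $\Omega\in\mathcal O$ satisfies*
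$$J_E^\nu(\Omega,u)\ge\sqrt\nu\,\big(C_*\sqrt{\ell+5A}-\eta\big).$$

For comparison, the Blasius layer on a plate has $J_E\approx0.522\sqrt\ell$ [20]. Within attached flows and our class, no shaping or roughening can asymptotically save nine percent of this value.

**Remark 3.6.** Theorem 3.3 also makes Prandtl's separation criterion rigorous and stable under changes of shape. Suppose that $(z,L)$ carries no attached boundary layer, that $\Omega_n\to(z,L)$ with $\Omega_n\in\mathcal O$, and that $\nu_n\to0$. Then for large $n$ no flow past $\Omega_n$ with viscosity $\nu_n$ is attached.

## 4. Uniform Bounds for Attached Flows

In this section $\Omega\in\mathcal O$, the flow is attached, and $\nu$ is small.

**Lemma 4.1.** *We have $\omega>0$ and $0\le\psi\le y$ in $S$. For every $x_0\in\mathbb R$,*
$$\int_SP(x-x_0,y)\,\varrho\le1,\qquad P(x,y)=\frac{\sin\pi y}{2(\cosh\pi x-\cos\pi y)}.\tag{4.1}$$

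*Proof.* Since $\psi\ge0$ and $\psi=\psi_y=0$ on $(0,L)$, we have $\omega\ge0$ there. It remains to deal with the edges. For $k>0$ extend $V=(-\omega-k)_+$ by zero to $\Pi$. Then $V\in L^2$ has bounded support, vanishes near $\partial\Pi\setminus\{a_\pm\}$, and satisfies $u\cdot\nabla V-\nu\Delta V\le0$.

Take a smooth bounded domain in $\Pi$ that contains $\operatorname{supp}V\setminus\{a_\pm\}$. On it solve $-\nu\Delta\phi-u\cdot\nabla\phi=1$ with zero boundary values, so that $0\le\phi\in W^{2,4}\subset C^1$. Test with $\phi$, cut off at distance $r$ from $a_\pm$. This bounds the integral of $V$ outside the discs $B_{2r}(a_\pm)$ by a fixed multiple of its $L^2$ norm inside them. As $r\to0$ we get $V=0$. Since $\omega\not\equiv0$, the strong maximum principle gives $\omega>0$.

Now $y-\psi$ is bounded, superharmonic and zero on $\partial S$. It therefore dominates the Green potential of $\varrho$, which is thus at most $t$ at $(x_0,t)$. Divide by $t$ and apply Fatou's lemma as $t\to0$. ∎

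**Lemma 4.2.** *Normalize $H\to0$ as $x\to-\infty$. On $\{y\ge\nu\}$ we have $|H|+\omega\psi+\nu\omega\le C$. In particular $W\le C/\Psi$ for $\Psi\ge\varepsilon$.*

*Proof.* Amick's function $\gamma=H-\omega\psi$ satisfies
$$\nabla\gamma=-\psi\nabla\omega+\nu(\omega_y,-\omega_x).$$
Take the curl of this relation, and of the same relation solved for $\nabla\omega$. This shows that $\omega$ and $\gamma$ solve elliptic equations in divergence form without lower order terms. Their ellipticity depends only on a bound for $|\psi|/\nu$.

*Step 1: the scale $\nu$.* For $\nu\le r\le1/2$ let $B^r$ be the disc with center $x_0+ir$ and radius $r/2$, and put $m(r)=r^{-1}\int_{B^r}\varrho$. Since $P\ge c/r$ on $B^r$, (4.1) gives
$$m(r)\le C,\qquad\int_\nu^{1/2}m(r)\,\frac{dr}r\le C.\tag{4.2}$$
On $B^\nu$ we have $\psi\le2\nu$. Local boundedness (A.1) gives $\omega\le C/\nu$ on a smaller disc. Caccioppoli's inequality then gives $\|\nabla\gamma\|_{L^2}\le C$. Hence $\gamma$ and $H$ have bounded oscillation on the concentric disc of radius $\nu/4$.

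For $x_0\notin(-1,L+1)$, reflect across the axis and argue in the same way on $B_{4\nu}(x_0)$. There $\int|\varrho|\le C\nu$, by averaging (4.1) over an interval of length $16\nu$. Thus $|H(x_0,\nu)-H(x_0,0)|\le C$ for these $x_0$.

*Step 2: larger scales.* Let $Y$ be a vector field supported in the concentric half of $B^r$, with $|Y|\le C/r$ and $|\nabla Y|\le C/r^2$. We claim that
$$\Big|\int Y\cdot\nabla H\Big|\le Cm(r).\tag{4.3}$$
The viscous term in (2.3) contributes at most $C\nu m(r)/r$. By Cauchy's estimate, $\tilde Y=Q^2Y$ obeys the same bounds as $Y$.

On $B^r$ split $\psi$ into the potential $\frac1{2\pi}\int_{B^r}\log(|w-w'|/r)\varrho(w')$ and a harmonic function. The latter has mean modulus at most $Cr$, so its gradient is bounded on $\operatorname{supp}Y$. It contributes at most $Cm(r)$ to $\int\varrho\,\tilde Y\cdot\nabla\psi$. The potential contributes
$$\frac1{4\pi}\iint_{B^r\times B^r}\frac{(\tilde Y(w)-\tilde Y(w'))\cdot(w-w')}{|w-w'|^2}\,\varrho(w)\varrho(w')=O(m(r)^2).$$
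This proves (4.3).

Let $H_r(x_0)$ be the average of $H$ against a fixed bump function rescaled to the half of $B^r$. By (4.3), $|r\partial_rH_r|\le Cm(r)$ and $|\partial_{x_0}H_{1/2}|\le C$. With (4.2) and Step 1, the oscillation of $H(\cdot,\nu)$ on $[-1,L+1]$ is bounded.

*Step 3: maximum principles.* Where $\omega=0$ on $\partial S$, we have $H_x=\nu\omega_y$. So $H$ increases along the two half axes and decreases along the top. Since $\nabla H\to0$ at both ends, $H$ has finite limits $H_\pm$ there, and
$$H(L+1,0)\le H_+\le H(x,1)\le H_-=0\le H(-1,0).$$
Therefore $H$, $\gamma$ and $\nu\omega$ are bounded on the boundary of $\{y>\nu\}$ and at infinity. The maximum principle gives $H\le C$, $\gamma\ge-C$ and $\nu\omega\le C$. Finally $0\le\omega\psi=H-\gamma$. ∎

**Lemma 4.3.** *For $0\le\zeta\in C_c^\infty(\mathbb R)$ put $\mathfrak m(\zeta)=\int\zeta\psi_y(x,1)\,dx+\int_S\zeta''\psi$. For measurable $T\subset[0,t]\subset[0,1]$,*
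$$\int_S\zeta\varrho\le\mathfrak m(\zeta)\le C,\qquad \int_{\{\psi\in T\}}\zeta|\nabla\psi|^2\le|T|\,(\mathfrak m(\zeta)+Ct).\tag{4.4}$$
*In a fixed neighborhood of $I\times\{1\}$, $\psi$ is bounded in $C^{1,1/2}$ and $\psi_y\ge1/2$.*

*Proof.* Let $N$ be nondecreasing and Lipschitz with $N(0)=0$, and let $\tilde N(t)=\int_0^tN$. Testing $\Delta\psi=\varrho$ with $\zeta N(\psi)$ gives
$$\int\zeta\big(N(\psi)\varrho+N'(\psi)|\nabla\psi|^2\big)=N(1)\int\zeta\psi_y(x,1)\,dx+\int\zeta''\tilde N(\psi).\tag{4.5}$$
This holds first for $N$ vanishing near zero, and then by monotone convergence. The choice $N'=1_T/|T|$ proves (4.4), apart from the bound on $\mathfrak m$.

Integrating $H_y=\omega\psi_y-\nu\omega_x$ and using Lemma 4.2 bounds $\int_{S_I\cap\{y>1/4\}}\varrho\psi_y$. Now test
$$\varrho\psi_y=\partial_x(\psi_x\psi_y)+\tfrac12\partial_y(\psi_y^2-\psi_x^2)$$
with $\zeta^2$ times a cutoff in $y$ that vanishes for $y\le1/4$. With (4.5) for $N(t)=t$ we get
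$$\int\zeta^2\psi_y(x,1)^2dx\le C+C\int\zeta|\nabla\psi|^2\le C+C\int\zeta\psi_y(x,1)\,dx.$$
So $\mathfrak m(\zeta)\le C$.

Suppose that $\psi(x_0,1-d)<1/2$ with $x_0\in I$. By monotonicity, $\psi$ oscillates by at least $1/2$ on every half circle about $(x_0,1)$ with radius in $(d,1/2)$. The bound on the Dirichlet integral forces $d\ge c$. Hence $\varrho\le C$ near $I\times\{1\}$, which gives the $C^{1,1/2}$ bound. Also $\psi_y\ge1$ on the top, because $\psi\le y$. ∎

**Lemma 4.4.** *The following estimates hold.*

*(a) $\int_{S_I}\omega\varrho\le C/\varepsilon$, and $\int_{S_I\cap\{\Psi\in T\}}(\varrho|u|+\omega\psi_y)\le C|T|^{1/2}$ for measurable $T$.*

*(b) $\int_{S_I}\omega\psi_y\le C\nu$ if $I\subset(-\infty,0)$, and $W\le C\sqrt\varepsilon$ for $x\le-2$.*

*(c) $\int_I\int_R^{1/\varepsilon}W\,d\Psi\,dx\le C/R^2$ for $1\le R\le1/\varepsilon$, and $|H|\le C\nu$ on $I\times\{1\}$.*

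*(d) For $\delta>0$, $\int_{S_I\cap\{\Psi>\delta\}}|\nabla W|^2\le C/\varepsilon$. Equivalently, $\int_{S_I\cap\{\Psi>\delta\}}|\nabla H-\omega\nabla\psi|^2\le C\varepsilon$.*

*Proof.* For smooth $N$ with $N(0)=0$, testing $\mathcal L\omega=0$ with $\zeta(x)N(\psi)$ gives
$$\int\omega\Big[\zeta'N\psi_y+\nu\big(\zeta''N+2\zeta'N'\psi_x+\zeta N''|\nabla\psi|^2+\zeta N'\varrho\big)\Big]=\nu N(1)\int\zeta|\omega_y(x,1)|\,dx.\tag{4.6}$$
The edges do not contribute. Indeed, $\psi$ is subharmonic and $0\le\psi\le y$, so $\|\nabla\psi\|_{L^2(B_r)}\le Cr$ around an edge. Cutting off there costs $O(\|\omega\|_{L^2(B_r)})=o(1)$.

(a) Let $N(\psi)=\varepsilon N_0(\Psi)$, where $N_0(t)=t$ on $[0,1]$ and $N_0=0$ on $[2,\infty)$. Take $\zeta$ to be a square and put $\mathcal Y=\int\zeta\omega\varrho$. Use (4.4), $\omega^2\le M^2\omega\varrho$, and $\omega\le C/\varepsilon$ for $\Psi\ge1$. Then (4.6) gives $\nu\mathcal Y\le C\varepsilon^{3/2}\mathcal Y^{1/2}+C\varepsilon$, so $\mathcal Y\le C/\varepsilon$. The second bound follows from Cauchy–Schwarz and (4.4), since $\varrho|u|=\sqrt{\omega\varrho}\,|\nabla\psi|$ and $\omega\psi_y\le M\varrho|u|$.

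(b) Let $\zeta$ be nonincreasing, equal to one near $-\infty$, and supported in $(-\infty,0)$. Testing $\mathcal L\omega=0$ with $\zeta$ and with $\zeta^2\omega$ gives
$$\int|\zeta'|\omega\psi_y+\nu\int\zeta|\omega_y(x,1)|\,dx\le C\nu,\qquad \int\zeta^2|\nabla W|^2\le4\int\zeta'^2W^2\le C\varepsilon.$$
So $W\le C\sqrt\varepsilon$ on some vertical segment with $-2<x<-1$, and to its left by the maximum principle.

(c) Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. Take $N=\theta(\Psi/R)$ with $\varepsilon\le R\le1/(2\varepsilon)$. Lemma 4.2 and (4.4) turn (4.6) into
$$-\iint\zeta'\theta(\Psi/R)W\,d\Psi\,dx+\nu\int\zeta|\omega_y(x,1)|\,dx\le\frac{C_0\,\mathfrak m(\zeta)}{R^2}+\frac{C\varepsilon}R,\tag{4.7}$$
where $C_0$ does not depend on $\zeta\ge0$. Let $\zeta$ increase only on an interval covered by (b), and decrease strictly on $I$. This gives the first bound. The choice $R=1/(2\varepsilon)$ and the proof of (b) give the second, since $H(x,1)=-\nu\int_{-\infty}^x|\omega_y(x',1)|\,dx'$.

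(d) Test with $\chi^2W$, where $\chi=\zeta(x)\theta(2\Psi/\delta)$. Since $W\le C/\Psi$,
$$\nu\int\chi^2|\nabla W|^2\le C\varepsilon\int_{\delta/2}^\infty\Psi^{-2}d\Psi+C\nu\int|\nabla\chi|^2\le C\varepsilon.\qquad∎$$

## 5. Compactness in the Inviscid Limit

We fix a sequence as in Theorem 3.3, pass to subsequences freely, and mostly omit the index $n$. We may assume that the blades converge to $(z,L)$. Constants may now depend on the sequence. The cutoff $\theta$ is the one from the last proof.

### 5.1. The Outer Flow

We have to exclude that the layer leaves the wall and encloses fluid at rest. The first step shows that vorticity persists downstream.

**Lemma 5.1 (Persistence).** *Let $\max I<x_1<x_2$ and $0<\alpha<\alpha'<\beta'<\beta<R$. Assume $\liminf\int_I\int_\beta^RW\,d\Psi\,dx>0$. Then there is $c_1>0$ such that the following hold for large $n$.*

*(a) $\int_{x_1}^{x_2}\int_0^{\alpha'}(c_1\Psi-W)_+\,d\Psi\,dx=o(1)$.*

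*(b) For fixed $0<\sigma\le c_1\alpha'/2$, let $O_\sigma$ be the union of the components of $\{W<\sigma,\ x_1<x<x_2\}$ that meet $\{\Psi\le\alpha'\}$. Then $O_\sigma\subset\{\Psi<\beta'\}$, and its $dx\,d\Psi$-measure is at most $C\sigma+o(1)$, with $C$ independent of $\sigma$.*

*(c) An arc in $\{\alpha<\Psi<\beta\}$, of length at most $C$ in $S$, joins $\{x=x_1\}$ to $\{x=x_2\}$.*

*Proof.* Put $x_3=x_2+1$.

*Step 1: a ridge.* Choose $\sigma_1>0$ with $\int_I\int_\beta^R(W-\sigma_1)_+\,d\Psi\,dx\ge c$. Let $O$ be the union of the components of $\{W>\sigma_1,\ x<x_1\}$ that meet $\{\Psi>\beta\}$. Suppose that $O\subset\{\Psi\ge\varepsilon\}$. Then $V=(W-\sigma_1)1_O$ is a subsolution of $\mathcal L$ in $\{x<x_1\}$ that vanishes near $\partial S$. Testing with a nonincreasing $\zeta(x)$ gives
$$\int V|\zeta'|\psi_y\le\nu\int V\zeta''.\tag{5.1}$$
Hence $\int_I\int V\,d\Psi\,dx\to0$, a contradiction.

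So there is a cross-cut $\Gamma_0$ of the strip $\Sigma=\{\varepsilon<\Psi<\beta\}$ on which $W>\sigma_1$. By Lemma 4.4(b), it lies in $\{-2<x<x_1\}$. Let $\Sigma^+$ be its downstream side.

*Step 2: the logarithmic estimate.* Let $\chi=\zeta(x)f(\Psi)$, where $f\in C_c^\infty(\alpha,\beta)$ equals one on $[\alpha',\beta']$, and $\zeta$ decreases from one to zero on $[x_3,x_3+1]$. Test $\mathcal LW=0$ with $\chi^2(1/W-1/\sigma_1)_+1_{\Sigma^+}$. The transport term has a favorable sign because $\zeta'\psi_y\le0$. Thus
$$\varepsilon\int_{\Sigma^+\cap\{W<\sigma_1\}}\chi^2|\nabla\log W|^2\le4\varepsilon\int_{\Sigma^+}|\nabla\chi|^2\le C.\tag{5.2}$$

*Step 3: no valley crosses the flow.* Let $\Gamma_1\subset\Sigma^+\cap\{x\le x_3\}$ be a cross-cut of $\Sigma'=\{\alpha'<\Psi<\beta'\}$ on which $W<\sigma_0$. For $\sigma_0\le\sigma\le\sigma_1/2$ define $\Theta$ on $\Sigma'$ as follows. Downstream of $\Gamma_1$ put $\Theta=0$. Upstream of $\Gamma_1$ put $\Theta=\theta(W/\sigma)$ in $\Sigma^+$ and $\Theta=1$ elsewhere. This function is smooth.

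For $f_1\in C_c^\infty(\alpha',\beta')$ with integral one,
$$\int f_1(\Psi)(\psi_y\Theta_x-\psi_x\Theta_y)=-\varepsilon.$$
Insert $\mathcal LW=0$ and integrate by parts. With (4.4) we obtain
$$1\le C(e_\sigma+\sqrt{e_\sigma}),\qquad e_\sigma=\varepsilon\int_{\Sigma^+\cap\{\sigma<W<2\sigma\}}\chi^2|\nabla\log W|^2.$$
By (5.2), this can hold for only boundedly many dyadic values of $\sigma$. So no such $\Gamma_1$ exists for a suitable $\sigma_0\in(0,\sigma_1)$ that is independent of $n$.

*Step 4: comparison with $\Psi$.* Let $c_1=\sigma_0/\beta$. Let $O$ now be the union of the components of
$$\{W<c_1(\Psi-\varepsilon)\}\cap\Sigma^+\cap\{x<x_3\}$$
that meet $\{\Psi\le\alpha'\}$. By Step 3, $O\subset\{\Psi<\beta'\}$. Its closure avoids $\Gamma_0$ and $\{\Psi=\varepsilon\}$. Since $\mathcal L\Psi\le0$, the bounded function $V=(c_1(\Psi-\varepsilon)-W)1_O$ is a subsolution in $\{x<x_3\}$. By (5.1), $\int_{x_1}^{x_2}\int V\,d\Psi\,dx\le C\varepsilon$. This proves (a).

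Step 3 also gives $O_\sigma\subset\{\Psi<\beta'\}$. A point of $O_\sigma$ with $\Psi>\alpha'$ is joined to $\{\Psi=\alpha'\}$ within $O_\sigma\cap\{\Psi\ge\alpha'\}$, and so belongs to $O$. Hence $V\ge\sigma$ on $O_\sigma\cap\{\Psi>\varepsilon+2\sigma/c_1\}$. This proves (b).

*Step 5: a short arc.* By Step 3 and (A.3), the set $\{W\ge\sigma_0,\ \alpha'\le\Psi\le\beta'\}$ contains a continuum from $x=x_1$ to $x=x_2$. The function $T=f(\Psi)\theta(2W/\sigma_0)$ equals one on it. Over any compact interval, the support of $T$ has area at most $C\varepsilon$ by (4.4), and $\int|\nabla T|^2\le C/\varepsilon$. So $\int|\nabla T|\le C$. Some regular level set $\{T=k\}$ with $0<k<1$ therefore has bounded length. It meets every arc from $\Psi=\alpha$ to $\Psi=\beta$ in $S_{[x_1,x_2]}$, so by (A.3) it contains the required arc. ∎

**Lemma 5.2.** *For every $d>0$, $\omega\psi_y\to0$ in $L^1(I\times(d,1))$.*

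*Proof.* Suppose not. By Lemmas 4.2 and 4.4(a),(c), there are $\delta,R,c>0$ such that
$$\{(x,\Psi)\in I\times(\delta,R):\ \Psi>\Psi(x,d),\ W>c\}$$
has measure at least $c$ along a subsequence. Subdivide $I\times(\delta,R)$ by a fine grid. The pigeonhole principle gives levels $0<\alpha<\beta$ and disjoint compact intervals $I_1<I_2$ with the following property. Over each of the two intervals, the part of this set with $\Psi(x,d)\le\alpha$ and $\Psi>\beta$ has measure at least $c$.

Thus Lemma 5.1 applies with $I_1$ and $[x_1,x_2]=I_2$, and $\{\Psi\le\alpha\}\cap S_{I_2}$ has area at least $c$. In a grid of small mesh $r$, the arc from Lemma 5.1(c) meets cells of total area $O(r)$. So, along a subsequence, some fixed cell meets $\{\Psi\le\alpha\}$ and misses the arc. On this cell $\Psi<\beta$. By monotonicity, $\Psi<\beta$ on a fixed box $J\times(0,d_1)$.

Since $\Psi$ is subharmonic and vanishes on the bottom, $\nabla\Psi$ is bounded in $L^2$ on smaller boxes of this form. On them,
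$$\iint W\,d\Psi\,dx=\int W\Psi_y\le C\|W\|_{L^2}\to0.$$
Lemma 5.1(a) then forces $\Psi\to0$ in measure there. By Caccioppoli's inequality, $\Psi\to0$ in $H^1$ on a fixed box $\mathcal B=J'\times(0,d_2)$.

Let $V=(\sigma-W)1_{O_\sigma}$. Let $\chi$ be the product of a cutoff in $x$ supported in $J'$ and a function of $y$ that rises from zero to one on $(d_2/4,d_2/2)$. Testing $\mathcal LW=0$ with $\chi^2V$ and using Lemma 5.1(b) gives
$$\varepsilon\int\chi^2|\nabla V|^2\le C\sigma^2\Big(\iint_{O_\sigma}dx\,d\Psi+\int_{\mathcal B}|\Psi_x|+\varepsilon\Big)\le C\sigma^3+o(1).$$

Both $W$ and $\Psi$ tend to zero in measure on $\mathcal B$. So for $x$ in a set of measure at least $c$, the vertical line contains a point of $O_\sigma$ with $W<\sigma/2$ and $\chi=1$. Above this point, $W$ reaches $\sigma$ before $\Psi$ reaches $\beta'$. Cauchy–Schwarz gives
$$c\sigma^2\le\big|\{\sigma/2<W<\sigma\}\cap S_{J'}\big|\cdot\frac{C\sigma^3+o(1)}\varepsilon.$$
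Hence for large $n$ the set $\{\sigma/2<W<\sigma\}\cap S_{J'}$ carries vorticity $\int\omega\ge c$, with $c$ independent of $\sigma$. Sufficiently many dyadic values of $\sigma$ contradict (4.4). ∎

**Lemma 5.3.** *We have $\psi\to y$ in $H^1(S_I)$, uniformly on $S_I$, and in $C^1$ near $I\times\{1\}$. Consequently $\mathfrak m(\zeta)\to\int\zeta\,dx$, and $H1_{\{\Psi>\delta\}}\to0$ in $L^2(S_I)$ for each $\delta>0$.*

*Proof.* Let $\psi_*$ and $H_*$ be weak limits of $\psi$ and $H$. Write $\varrho\nabla\psi=\operatorname{div}\mathsf T(\psi)$, where $\mathsf T(\psi)=\nabla\psi\otimes\nabla\psi-\frac12|\nabla\psi|^2\,\mathrm{Id}$. By Delort's theorem (A.2),
$$\nabla H_*=|F|^2\operatorname{div}\mathsf T(\psi_*).$$
Lemma 5.2 gives $\partial_yH_*=0$. Together with Lemma 4.3, it also gives $\Delta\psi_*=0$ and $\nabla H_*=0$ near the top. So $H_*$ is constant and $\operatorname{div}\mathsf T(\psi_*)=0$. This means that $\Xi=(\partial_y\psi_*+i\partial_x\psi_*)^2$ is holomorphic.

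Since $\partial_y\psi_*\ge0$, we have $\partial_y\psi_*=|\operatorname{Re}\sqrt\Xi|$, which is subharmonic. The nonnegative measure $\Delta\psi_*$ is therefore nondecreasing in $y$. It vanishes near the top, so it vanishes everywhere. The boundary values give $\psi_*=y$.

Identity (4.5) with $N(t)=t$ gives $\limsup\int\zeta|\nabla\psi|^2\le\int\zeta\,dx$, so the convergence is strong in $H^1$. The traces on vertical segments then converge in $L^2$, uniformly in $x\in I$. Monotonicity in $y$ makes the convergence uniform. The last assertion follows by integrating $H_y$ down from the top and using Lemmas 4.2, 4.4(c),(d) and 5.2. ∎

By conformal invariance, this proves assertion 2 of Theorem 3.3.

### 5.2. The Boundary Layer and the Loss

Let $W_*$ be a local weak-$*$ limit of $W$ in the variables $(x,\Psi)$, and put
$$h(x,\Psi)=\int_\Psi^\infty W_*(x,\Psi')\,d\Psi'.$$
Let $\mu_n$ be the image of $\varepsilon^{-1}|\nabla\psi|^2dx\,dy$ in these variables. By (4.4) and Lemma 5.3, $\mu_n(I\times T)\le C|T|$, and every weak limit of $\mu_n$ is at most Lebesgue measure.

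**Lemma 5.4.** *The function $h$ is bounded and continuous on $\mathbb R\times(0,\infty)$, with $h_x\in L^2_{\rm loc}$ and $h\le Cx_+/\Psi^2$. Moreover,*
$$\sup_{x\in I}|H(x,\Psi)+h(x,\Psi)|\to0\quad\text{locally in measure in }\Psi.\tag{5.3}$$
*In particular, $H+h\to0$ in $\mu_n$-measure on compact sets.*

*Proof.* Integrate $H_y$ down from the top and use Lemma 4.4(c),(d). For each interval $J\subset I$ and each $\Psi>0$, the mean of $H(\cdot,\Psi)$ over $J$ converges to that of $-h(\cdot,\Psi)$.

Along a regular streamline $\Gamma_\Psi$, the term $\omega\nabla\psi$ has no tangential component. So
$$\big(\operatorname{osc}_JH(\cdot,\Psi)\big)^2\le e_n(\Psi)\int_{\Gamma_\Psi\cap S_J}|\nabla\psi|\,d\mathcal H^1,\qquad e_n(\Psi)=\int_{\Gamma_\Psi\cap S_I}\frac{|\nabla H-\omega\nabla\psi|^2}{|\nabla\psi|}\,d\mathcal H^1.$$
By the coarea formula and Lemma 4.4(d), $\int_\delta^{1/\varepsilon}e_n\,d\Psi\le C$. By (4.4), the other factor is at most $2|J|+o(1)$, uniformly for almost all $\Psi$ in a bounded set.

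Fatou's lemma now shows that $h(\cdot,\Psi)\in C^{1/2}(I)$ for almost every $\Psi$. Since $h$ is locally Lipschitz in $\Psi$, it is continuous. A fine partition of $I$ gives (5.3), and Lemma 4.2 gives boundedness.

For a test function $\chi(x,\Psi)$,
$$\Big|\iint H\chi_x\,dx\,d\Psi\Big|=\Big|\int\chi\,\nabla\psi\cdot\nabla W\Big|\le C\Big(\int\chi^2d\mu_n\Big)^{1/2}.$$
Hence $h_x\in L^2_{\rm loc}$. Finally, $\int\theta(\Psi/R)W_*\,d\Psi$ vanishes for $x<0$ by Lemma 4.4(b), and its derivative in $x$ is at most $C_0/R^2$ by (4.7). ∎

The coefficient $F_n$ may oscillate inside the layer. The next lemma identifies the velocity there using only that $F_n$ is holomorphic and bounded, together with (2.2).

Fix $I\subset(0,L)$ and $\delta,\kappa>0$. Choose a smooth $p_0(x)$ with $|p_0+h(\cdot,\delta)|\le\kappa/8$ on $I$, and put
$$s=2(H-p_0),\qquad s_\infty=-2p_0.$$
Let $\tau:I\to\mathbb C$ be smooth with $|\tau|=1$. We write $o_*(1)$ for a quantity that tends to zero when first $n\to\infty$ (in the sense of the limit superior of its modulus), and then $\delta,\kappa\to0$ and $\tau\to\bar F/U$ in $L^1(I)$.

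**Lemma 5.5.** *The triple $(z,L,h)$ satisfies conditions 1 and 2 of Definition 3.2. On $(0,L)\times(0,\infty)$, the images of the measures $\varrho u\,dx\,dy$ converge weakly to $(W_*/F)\,dx\,d\Psi$. For $0\le\zeta\in C_c^\infty(\operatorname{int}I)$,*
$$\int_{\{\Psi>2\delta,\ s\ge3\kappa\}}\zeta\varrho\,|u-\sqrt s\,\tau|^2=o_*(1).\tag{5.4}$$

*Proof.* By (5.3), there are regular values $\delta_n\to\delta$ such that $|s|<\kappa/2$ on $\{\Psi=\delta_n\}\cap S_I$. Let $S^\delta=\{\Psi>\delta_n\}$.

*Step 1: three identities.* Let $G\ge0$ be smooth and integrate $\zeta\operatorname{div}(G(s)\nabla\psi)$ over $S^\delta$. The boundary term on the streamline is nonpositive. We have $\omega|\nabla\psi|^2=\varrho|u|^2$, while $\nabla H-\omega\nabla\psi$ and $\psi_x$ tend to zero in $L^2$. Hence
$$\limsup\int_{S^\delta}\zeta\varrho\,\big(G(s)+2G'(s)|u|^2\big)\le\int\zeta\,G(s_\infty)\,dx.\tag{5.5}$$

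The boundary distribution of $z'$ on the axis is
$$\langle z',\phi\rangle=\int\phi(x)z'(x+i)\,dx+i\int_S\phi'z'.$$
Let $K$ be smooth with $K=0$ on $[-\kappa,\kappa]$. Since $Dz_n'=0$ and $z_n'\omega D\psi=\varrho u$,
$$D\big(K(s)z_n'\big)=2K'(s)\big[\varrho u+z_n'(DH-\omega D\psi)+ip_0'z_n'\big].$$
Integrate over $S^\delta$ against $\zeta$, which may be complex here. By (2.2) and Lemmas 4.4(c),(d) and 5.3,
$$\lim\int_{S^\delta}2\zeta K'(s)\varrho u=\langle z',\zeta K(s_\infty)\rangle.\tag{5.6}$$

Finally, $2\varrho u=\bar D\big(\bar F_n(D\psi)^2\big)$ with $\bar D=\partial_y+i\partial_x$. We have $D\psi=0$ on the blade, $D\psi\to1$ in $L^2(S_I)$, and $|F_n|\le M$. Therefore
$$\lim\int_S2\zeta\varrho u=\int\zeta\,\bar F(x)\,dx.\tag{5.7}$$

*Step 2: the layer is present on the whole blade.* In (5.5) take a nondecreasing $G$ with $0\le G\le5\kappa$ and $G'\ge1$ on $[-2\kappa,2\kappa]$. By Cauchy–Schwarz, the set $S^\delta\cap\{|s|\le2\kappa\}$ contributes $O(\sqrt\kappa)+o(1)$ to $\int|\zeta|\varrho|u|$. Choose $K$ with $0\le K'\le1$ and $K'=1$ for $|s|\ge2\kappa$. Then (5.6) and Lemma 4.4(a) give
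$$\limsup\Big|\int_{\{\Psi>\delta\}}2\zeta\varrho u-\langle z',\zeta K(s_\infty)\rangle\Big|\le C\sqrt\kappa.\tag{5.8}$$

Suppose that $h=0$ on $I\times(0,\infty)$. We could then take $p_0=0$, and (5.7), (5.8) and Lemma 4.4(a) would give $F=0$ on $I$. This is impossible. So Lemma 5.1 applies for every $x_1\in(0,L)$, and yields $c_1,\alpha'>0$ with
$$W_*\ge c_1\Psi\quad\text{on }[x_1,L]\times(0,\alpha').\tag{5.9}$$

*Step 3: the wall value.* Now take a nondecreasing $G$ with $G=0$ for $s\le\kappa$ and $G=\sqrt s$ for $s\ge2\kappa$. Take $K$ with $K=0$ for $s\le2\kappa$, $0\le K'\le1$, and $K'=1$ for $s\ge3\kappa$. Then
$$2K'|u|\le G+2G'|u|^2.\tag{5.10}$$
By (5.5) and (5.6), $|\langle z',\zeta K(s_\infty)\rangle|\le\int|\zeta|\,G(s_\infty)\,dx$. For small $\delta$ and $\kappa$, (5.9) gives $K(s_\infty)\ge c$ on $I$. So the boundary distribution of $z'$ is a locally bounded function on $(0,L)$. It follows that $z'$ is bounded near each point of $(0,L)$, and that this function is $1/F(x)$.

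Letting $\kappa\to0$ in (5.8) now gives, for every $\delta>0$,
$$\lim\int_{\{\Psi>\delta\}}\zeta\varrho u=\int\zeta\,\frac{h(x,\delta)}{F(x)}\,dx.$$
With the mass bound in Lemma 4.4(a), this is the asserted weak convergence. Let $\delta\to0$ and compare with (5.7). We find $2h(x,0+)/F=\bar F$, that is, $h(x,0+)=U^2/2$. Then $q^2=2\int_0^\Psi W_*\,d\Psi'$, and (5.9) completes condition 2.

*Step 4: alignment.* By (5.10), the expression $G+2G'|u|^2-2K'\operatorname{Re}(\bar\tau u)$ is nonnegative. For $s\ge3\kappa$ it equals $|u-\sqrt s\,\tau|^2/\sqrt s$. By (5.5) and (5.6), its integral against $\zeta\varrho$ over $S^\delta$ has limit superior at most
$$\int\zeta\big(G(s_\infty)-K(s_\infty)\operatorname{Re}(\bar\tau/F)\big)\,dx.$$
By Step 3, this tends to $\int\zeta\,(U-U^2/U)\,dx=0$. Since $s\le C$, (5.4) follows. ∎

*Proof of Theorem 3.3.* It remains to prove (3.1) and assertions 3 and 4.

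*The equation.* Let $\chi\in C_c^\infty(\operatorname{int}I\times(0,\infty))$ and put $s_*=-2(h+p_0)$. By (5.9), there is $\kappa_0>0$ such that $s_*\ge4\kappa_0$ on $\operatorname{supp}\chi$ for all small $\delta$ and $\kappa$. Let $\Phi$ be smooth, constant for $s\le\kappa_0$, and equal to $\sqrt s$ for $s\ge2\kappa_0$. By (2.3),
$$\psi_ys_x-\psi_xs_y+2p_0'\psi_y=2\varepsilon\,\nabla\psi\cdot\nabla W.$$
Multiply by $\varepsilon^{-1}\chi\Phi'(s)$ and integrate by parts on both sides. Lemmas 4.4(d), 5.3 and 5.4 give
$$\iint\frac{\chi h_x}{\sqrt{s_*}}\,dx\,d\Psi=2\int\chi W\varrho\,\big(\Phi'+2\Phi''|u|^2\big)+2\int\chi_\Psi\Phi'\varrho|u|^2+o(1).\tag{5.11}$$

On $\operatorname{supp}\chi$, the image of $\varrho|u|^2dx\,dy$ is $W\mu_n\le C\mu_n$, and $\mu_n\{s\le2\kappa_0\}\to0$ there. So the set $\{s\le2\kappa_0\}$ contributes $o(1)$ to the integrals of $\varrho|u|^2$ and $\varrho|u|$. By (5.4), the set $\{\kappa_0\le s\le2\kappa_0\}$ contributes $o_*(1)$ to the integral of $\varrho$.

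On $\{s\ge2\kappa_0\}$ we use (5.4) again. In the first term on the right of (5.11), replace $|u|^2$ by $s$ and note that $\Phi'+2s\Phi''=0$. In the second, replace $2\Phi'|u|^2$ by $\operatorname{Re}(\bar\tau u)$. The right side thus equals $\int\chi_\Psi\operatorname{Re}(\bar\tau\varrho u)+o_*(1)$. Since $s_*\to q^2$, Lemma 5.5 yields
$$\iint\frac{\chi h_x}q\,dx\,d\Psi=\iint\frac{\chi_\Psi W_*}U\,dx\,d\Psi.$$
As $W_*=-h_\Psi$, we get $h_{\Psi\Psi}=Uh_x/q\in L^2_{\rm loc}$. This is (3.1).

*The velocity.* The function $W_*\ge0$ solves $\partial_xW_*=\partial_\Psi\big((q/U)\partial_\Psi W_*\big)$. By (5.9) and Harnack's inequality (A.4), it is positive in $(0,L)\times(0,\infty)$. So Lemma 5.1(a) holds with arbitrarily large $\alpha'$.

Since $\omega\psi_y\le M\varrho|u|$, (5.4) and Cauchy–Schwarz give
$$\iint_{\operatorname{supp}\chi\cap\{s\ge2\kappa_0\}}W\,|u-\sqrt s\,\tau|\,dx\,d\Psi=o_*(1).$$
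Together with Lemma 5.1(a) and (5.3), this proves assertion 3.

*The loss.* Let $E_n(x)=\varepsilon\int_{\{x'<x\}}\omega\varrho$, so that $\nu^{-1/2}J_E^\nu=E_n(L_n)$. Use (4.6) with $N(\psi)=\psi$, and with $\zeta$ constant near $-\infty$ and zero near $+\infty$. Lemma 4.4 gives
$$\int\zeta'E_n\,dx=\iint\zeta'\,\Psi W\,d\Psi\,dx+O(\sqrt\varepsilon).$$
By Lemma 4.4(a),(c), the ranges $\Psi<\delta$ and $\Psi>R$ contribute $O(\delta^{3/2}+1/R)$. Hence $E_n$ converges in distributions to $\int_0^\infty\Psi W_*\,d\Psi=E$. The functions $E_n$ are monotone, and $E$ is continuous on $\mathbb R$ by Lemma 5.4. So the convergence is locally uniform, which proves assertion 4. ∎

## 6. Pareto Optimality

For a state in $\mathcal G$ we now write $W=-h_\Psi$ and $g=q/U$. For almost every $x$, the function $g$ is nondecreasing in $\Psi$, with $0<g\le1$ and $W=U^2gg_\Psi$.

**Lemma 6.1.** *Every state in $\mathcal G$ satisfies, for $0\le x<x'\le L$,*
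$$h\le\frac{M^2}2\operatorname{erfc}\frac\Psi{2\sqrt x},\qquad E(x')-E(x)\ge\int_x^{x'}\!\!\int_0^\infty U^2g\,g_\Psi^2\,d\Psi\,dx,\tag{6.1}$$
$$E(x')^2\ge C_*^2\int_0^{x'}U^4\,dx.\tag{6.2}$$

*Proof.* Convex solutions of the heat equation are supersolutions of (3.1). On $\{\Psi>t\}$, compare $h$ by (A.4) with
$$\tfrac12M^2\operatorname{erfc}\frac{\Psi-t}{2\sqrt x}+\eta\,(1+\Psi^2+2x),$$
and let $\eta,t\to0$. This gives the first bound.

For a cutoff $f(\Psi)$ we have $\frac d{dx}\int fh\,d\Psi=\int W(fg_\Psi+f'g)\,d\Psi$. The rising part of $f$ near zero contributes with a favorable sign. The falling part contributes arbitrarily little when it is moved to infinity. This gives the second bound.

Finally, $2E=U^2\int(1-g^2)\,d\Psi$, and $g$ runs from $0$ to $1$. By Cauchy–Schwarz,
$$2E\int U^2gg_\Psi^2\,d\Psi\ge U^4\Big(\int\sqrt{g(1-g^2)}\,g_\Psi\,d\Psi\Big)^2=C_*^2U^4.$$
Since $E$ is continuous and nondecreasing, (6.2) follows. ∎

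*Proof of Theorem 3.4.* A plate with its Blasius layer belongs to $\mathcal G$. Let $(z_n,L_n,h_n)\in\mathcal G$ with $(z_n,L_n)\to(z,L)$. If $L=0$, then $h_n\to0$ and $J_E\to0$ by (6.1). So let $L>0$.

*A uniform lower bound for $q_n$.* Fix $0<x_0<x_1<L$. The boundary values of $F_n$ converge weakly-$*$ to those of $F$, so (6.2) gives $E_n(x_0)\ge c$. By (6.1), there are $\beta,\sigma_1>0$, independent of $n$, such that $W_n>\sigma_1$ at some point with $x=x_0$ and $\Psi>\beta$.

By (A.4) and (6.2), $W_n$ is a continuous positive solution of $W_x=(g_nW_\Psi)_\Psi$. Steps 1 to 4 of Lemma 5.1 carry over to this equation, with any small $t>0$ in place of $\varepsilon$:

1. The component $O$ of $\{W_n>\sigma_1,\ x<x_1\}$ through the chosen point reaches $\{\Psi=t\}$. Otherwise $\int(W_n-\sigma_1)1_O\,d\Psi$ would be nonincreasing in $x$, as one sees by testing with decreasing cutoffs in $\Psi$. But this integral is at most $h_n(x,t)$, which tends to zero as $x\to0$.
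2. Since $g_n\le1$, estimate (5.2) holds with $\iint f^2g_n|\partial_\Psi\log W_n|^2\,dx\,d\Psi$ on the left.
3. With this energy, Step 3 excludes cross-cuts on which $W_n<\sigma_0$, where $\sigma_0$ is independent of $n$ and $t$.
4. Since $\partial_\Psi g_n\ge0$, the function $\Psi$ is a subsolution. The function $V$ of Step 4 has nonincreasing integral over $\Psi$ and vanishes for small $x$. So $V=0$.

Letting $t\to0$ gives $W_n\ge c_1\Psi$ for $x\ge x_1$ and $\Psi\le\alpha'$. Hence $q_n\ge c\min(\Psi,1)$ for $x\ge x_1$.

*Passage to the limit.* The equations are now locally uniformly parabolic, uniformly in $n$ and up to $x=L_n$. So $W_n$ is locally bounded, and $\partial_\Psi W_n$ and $\partial_xh_n$ are locally bounded in $L^2$. Together with (6.1), a subsequence of $h_n$ converges locally uniformly to some $h$.

We have $g_n(x,\delta)^3\le\frac94\delta\int g_n(\partial_\Psi g_n)^2d\Psi$. So (6.1) and Hölder's inequality give
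$$\int_0^{L_n}\big(U_n^2-2h_n(x,\delta)\big)\,dx\le C\delta^{2/3}.$$
Therefore $U_n$ converges in measure to $\tilde U=\sqrt{2h(\cdot,0+)}$.

The nonnegative harmonic functions $\log(M/|F_n|)$ have boundary measures $\log(M/U_n)\,dx$ on $(0,L_n)$, by condition 2. These densities are locally bounded, uniformly in $n$. So the boundary measure of $\log(M/|F|)$ on $(0,L)$ is $\log(M/\tilde U)\,dx$. This shows that $U=\tilde U$ and that $z'$ is bounded near each point of $(0,L)$.

Now $g_n\to g$ in measure, so (3.1) passes to the limit. Dominated convergence and (6.1) give $E_n(L_n)\to E(L)$. Thus $\mathcal G$ is compact and $J_E$ is continuous.

*The front.* We argue as in [9, Theorem 3.3]. Given a state, minimize $J_E+J_R$ over the compact set of states that are at least as good in both objectives. The minimizer is Pareto optimal. By compactness and lower semicontinuity, every point in the closure of the set of objective vectors therefore lies above a point of the front. This proves maximality. By Theorem 3.3, the same holds for limit points of the vectors $(\nu^{-1/2}J_E^\nu,J_R)$. ∎

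**Lemma 6.2.** *Every $\Omega\in\mathcal O$ satisfies $\operatorname{Re}\int_0^LF(x)^4\,dx\ge\ell+5A$.*

*Proof.* Let $b=\int_{\{y=1\}}(1-1/F)\,dx$ be the total increase of $x-X_1$ along the shroud. Computing the same increase along the bottom and using (2.1) gives $L\ge\ell+b$. Cauchy's theorem for $F^4-1$ gives
$$\operatorname{Re}\int_0^LF^4dx=L+\int_{\mathbb R\setminus[0,L]}(1-F^4)\,dx+\int_{\{y=1\}}(F^4-1)\,dx\ge L+4b\ge\ell+5b.$$
The part of the fluid with $|X_1|<T$ has area $2T-A$. On it, $\int v_1\,dX=2T$ and $\int|v|^2dX=2T+b+o(1)$. Hence $b-A=\int|v-e_1|^2dX\ge0$. ∎

*Proof of Theorem 3.5.* Suppose that the inequality fails along a sequence with $\nu_n\to0$, and pass to the limit given by Theorem 3.3. The boundary values of the bounded holomorphic functions $F_n^4$ converge weakly-$*$ to those of $F^4$. Lemma 6.2 and (6.2) give
$$\limsup\,(\ell_n+5A_n)\le\int_0^LU^4dx\le\frac{E(L)^2}{C_*^2}=\lim\frac{(J_E^{\nu_n})^2}{C_*^2\,\nu_n}.$$
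This is a contradiction. ∎

## 7. Conclusions

For symmetric planar blades with bounded length and potential speed, attachment alone implies the description by potential flow and a Prandtl layer. This holds along subsequences for arbitrary sequences of admissible shapes. The same condition supplies the compactness that Pareto optimization needs, so no Hölder bound is required. The loss obtained in the limit is the head deficit $E(L)$. By (6.2), it is bounded below by an explicit surface functional of the potential flow.

The statements on Navier–Stokes flows apply whenever a flow is attached. We have not shown that attached flows exist for small $\nu$, and hence not that the front of Theorem 3.4 is approached by viscous designs. That would require an analysis of both edges. Cambered blades, three dimensions, the loss in the wake, and the coupling to the elastic stresses of [9] are not treated.

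## Appendix A. Quoted Results

**(A.1) Local boundedness** [8, Chapter 8]. A weak solution of a uniformly elliptic equation $\operatorname{div}(a\nabla f)=0$ with bounded, not necessarily symmetric, coefficients on a disc satisfies Caccioppoli's inequality. On a smaller concentric disc, $\sup|f|$ is bounded by a constant times the mean of $|f|$ over the larger one.

**(A.2) Delort's theorem** [3, 5]. Let subharmonic functions $\psi_n$ converge weakly to $\psi$ in $H^1_{\rm loc}$ of a planar domain. Then $\partial_x\psi_n\,\partial_y\psi_n$ and $(\partial_x\psi_n)^2-(\partial_y\psi_n)^2$ converge in distributions to the corresponding expressions for $\psi$.

**(A.3) Crossings.** For a compact subset of a closed rectangle, exactly one of the following holds: it contains a continuum joining the left and right sides, or its complement contains an arc joining bottom and top.

**(A.4) Parabolic equations** [17, 18]. Let $g(x,\Psi)$ be measurable and locally bounded between positive constants. Weak solutions of $W_x=(gW_\Psi)_\Psi$ satisfy local energy and supremum estimates and are Hölder continuous. Nonnegative solutions satisfy Harnack's inequality. The operator $\partial_x-g\,\partial_\Psi^2$ satisfies the maximum principle on bounded rectangles for continuous functions with $h_x,h_{\Psi\Psi}\in L^2_{\rm loc}$.
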